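\documentclass[11pt,reqno]{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Snk}{\mathcal{S}_{n,k}}

\title{A Short Convergence Proof for Online-Bandit Minimax Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Learning with the average top-$k$ loss is a convex-linear min-max problem over the capped simplex.
\citet{roux2021} solve it with a game between an online learner and the semi-bandit algorithm EXP4.MP, and bound the dual gap with high probability.
We give a short, self-contained proof of their theorem, with the same parameters and a smaller bound.
It rests on the observation that, under uniform exploration, the multiplicative update increases each weight by at most an additive term that contains no importance weight.
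The potential argument then has no second-order term, and the estimates that earlier proofs need for this term disappear.
The only tail bound we use is Markov's inequality.
\end{abstract}

\section{Introduction}
Consider $n$ data points and a model with parameter $w$ in a convex set $\mathcal{W}$.
Let $L(w)\in[0,1]^n$ list the losses of the model on these points, each a convex function of $w$.
For $k\in[n]$, minimizing the average of the $k$ largest losses is the problem
\begin{equation}\label{eq:opt}\tag{OPT}
\min_{w\in\mathcal{W}}~\max_{p\in\Snk}~\langle L(w);p\rangle,
\qquad
\Snk:=\Big\{p\in\mathbb{R}^n~\Big|~0\le p_i\le \frac1k,\ \sum_{i=1}^n p_i=1\Big\}.
\end{equation}
It covers the max loss \citep{shalev2016}, the average top-$k$ loss \citep{fan2017} and the empirical conditional value at risk \citep{curi2020}.

\citet{roux2021} solve \eqref{eq:opt} while evaluating only $k$ losses per round.
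An online learner chooses $w$, and the bandit algorithm EXP4.MP \citep{vural2019} chooses the mini-batch.
Their main result (Theorem~4.1 there) says that if the learner has regret at most $C\sqrt T$, then with probability at least $1-\delta$ the dual gap of the averaged iterates is at most
\begin{equation}\label{eq:original}
\frac{C}{\sqrt T}+2\sqrt{\frac{kn}{T}\log\frac n\delta}+4\sqrt{\frac{kn}{T}\log\frac nk}+\frac kT\log\frac n\delta .
\end{equation}
Most of their proof is spent on the quadratic term in an expansion of the total weight, and on applying a Freedman-type inequality. We show that neither is needed.

\paragraph{Contributions.}
\begin{enumerate}
\item We replace the second-order analysis of the total weight by a one-line additive inequality for the individual weights (Lemma~\ref{lem:growth}). This is the new step. The other steps are classical, and we prove them in full.
\item We deduce \eqref{eq:original} under the original hypotheses, in a sharper form (Theorem~\ref{th:main}).
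\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:game} sets up the game, and Section~\ref{sec:capped} states the algorithm and the theorem.
Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:conclusion} concludes.
The whole proof is in Appendix~\ref{app:proofs}.
Appendix~\ref{app:misprint}, which the proof does not use, concerns a misprint in the pseudocode of \citet{roux2021}.

\paragraph{Notation.}
We put $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ is the canonical basis of $\mathbb{R}^n$.
The indicator of a statement $E$ is $1_E$, and logarithms are natural.
The quality of a pair $(w',p')$ is measured by
\begin{equation}\tag{Dual Gap}
\Delta(w',p'):=\max_{p\in\Snk}\langle L(w');p\rangle-\inf_{w\in\mathcal{W}}\langle L(w);p'\rangle .
\end{equation}

\section{The online-bandit game}\label{sec:game}
In round $t$, the $w$-player picks $w_t\in\mathcal{W}$ on the basis of the earlier rounds. We write $L_t=L(w_t)$.
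The $p$-player draws a set $I_t\subset[n]$ of size $k$, which stands for the action $a_t=\frac1k\sum_{i\in I_t}e_i\in\Snk$, and sees $L_{t,i}$ for $i\in I_t$ only.
The amount $\langle L_t;a_t\rangle$ is a loss for the $w$-player and a gain for the $p$-player, so their regrets are
\begin{equation}\tag{Regret}
R_T^w:=\sup_{w\in\mathcal{W}}\sum_{t=1}^T\langle L_t-L(w);a_t\rangle,
\qquad
R_T^p:=\max_{p\in\Snk}\sum_{t=1}^T\langle L_t;p-a_t\rangle .
\end{equation}

\paragraph{Adaptivity.}
The vector $L_t$ depends on $I_1,\dots,I_{t-1}$.
We write $\mathbb{P}_t$ and $\mathbb{E}_t$ for probability and expectation given everything that precedes the draw of $I_t$, including $w_t$.

\paragraph{Sampling.}
Given $\pi\in[0,1]^n$ with $\sum_i\pi_i=k$, the procedure DepRound \citep{gandhi2006} returns a random set of size $k$ that contains each $i$ with probability $\pi_i$.
Each of its steps moves mass between two fractional coordinates, keeps their sum and their expectations, and makes one of them integral.
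Our proof applies to every sampler with these marginals.

\section{Convergence on the capped simplex}\label{sec:capped}
Algorithm~\ref{algo} is Algorithm~2 of \citet{roux2021}, written in terms of the inclusion probabilities $\pi_{t,i}$.

\begin{algorithm}[h]
\caption{Online learner against EXP4.MP on $\Snk$.}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $k$, $T$, $\gamma$, $\eta$, $c$, $w_1$. Set $\beta=c/\sqrt{nT}$ and $\tilde p_{1}=(1,\dots,1)$.
\For{$t=1,\dots,T$}
\State $\pi_{t,i}\gets\min\{1,\ \lambda_t\tilde p_{t,i}+k\gamma/n\}$, with $\lambda_t>0$ such that $\sum_i\pi_{t,i}=k$ \Comment{Mix and cap.}\label{line:pi}
\State $J_t\gets\{i:\pi_{t,i}=1\}$
\State Draw $I_t$ of size $k$ with $\mathbb{P}_t(i\in I_t)=\pi_{t,i}$ \Comment{DepRound.}
\State $r_{t,i}\gets(L_{t,i}1_{i\in I_t}+\beta)\,1_{i\notin J_t}$ for all $i\in[n]$ \Comment{Gain plus bonus.}\label{line:r}
\State $\tilde p_{t+1,i}\gets\tilde p_{t,i}\exp(\eta\, r_{t,i}/\pi_{t,i})$ for all $i\in[n]$
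\State The $w$-player receives the function $w\mapsto\langle L(w);a_t\rangle$ and picks $w_{t+1}$
\EndFor
\State \textbf{Return:} $\bar w=\frac1T\sum_{t=1}^Tw_t$ and $\bar a=\frac1T\sum_{t=1}^Ta_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Description of Algorithm~\ref{algo}.}
Let $P_t=\sum_i\tilde p_{t,i}$ be the total weight.
For $\gamma<1$, the multiplier in Line~\ref{line:pi} exists, because $\sum_i\pi_{t,i}$ grows continuously from $k\gamma$ to $n$ with $\lambda_t$.
\citet{roux2021} express this line through a threshold $\alpha_t$, chosen so that the numbers
\[
p_{t,i}=(1-\gamma)\frac{\kappa}{\alpha_t}\min\Big\{\alpha_t,\frac{\tilde p_{t,i}}{P_t}\Big\}+\frac\gamma n,
\qquad\text{where }\kappa=\frac{1/k-\gamma/n}{1-\gamma},
\]
sum to one.
Putting $\pi_t=kp_t$ and $\lambda_t=k(1-\gamma)\kappa/(\alpha_tP_t)$ gives Line~\ref{line:pi}, with the same set $J_t$ of capped indices.
Our $r_{t,i}/\pi_{t,i}$ is their $\hat L_{t,i}+U_{t,i}c/\sqrt{nT}$.

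In Line~\ref{line:r}, every uncapped index receives the bonus $\beta$.
This is the rule that defines EXP4.MP \citep[Algorithm~1]{vural2019}, and it is the rule analyzed by \citet[proof of Theorem~C.4]{roux2021}.
The pseudocode of the latter paper has $1_{i\in I_t\setminus J_t}$ in place of $1_{i\notin J_t}$ in the definition of $U_{t,i}$.
That has to be read as a misprint, since \eqref{eq:original} would otherwise be false (Appendix~\ref{app:misprint}).

\begin{theorem}\label{th:main}
Let $\delta\in(0,1)$, $k\in[n]$ and $T\ge\max\{\log(n/\delta),\,n\log(n/k)/k\}$.
Suppose that the $w$-player guarantees $R_T^w\le C\sqrt T$, and run Algorithm~\ref{algo} with
\begin{equation}\label{eq:params}
\eta=\frac{k\gamma}{2n},\qquad\gamma=\sqrt{\frac{n\log(n/k)}{kT}},\qquad c=\sqrt{k\log(n/\delta)} .
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta(\bar w,\bar a)\le\frac{C}{\sqrt T}+2\sqrt{\frac{n}{kT}\log\frac n\delta}+3\sqrt{\frac{n}{kT}\log\frac nk}.
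\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

Each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:original}, so Theorem~4.1 of \citet{roux2021} follows.
The factor $k$ gained is only a matter of normalization: \eqref{eq:original} uses a regret bound for sums over $k$ indices, whereas $a_t$ averages over them.
The constant $3$ in place of $4$ and the absence of the last term come from the new argument.

\section{Related work}\label{sec:related}
\paragraph{Bandits with multiple plays.}
The proof of \citet{roux2021} specializes that of \citet[Theorem~III.1 and Corollary~III.1]{vural2019}, and these are the only proofs we know for this algorithm.
The argument expands $P_{t+1}/P_t$ to second order and bounds separately the squared estimates and the squared bonuses.
This leaves the sum of the estimates of all $n$ indices, which is compared with the estimate of the empirically best $k$-set and moved to the other side of the inequality.
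Lemma~\ref{lem:growth} replaces all of these steps.
Their argument then computes conditional variances and invokes the martingale inequality of \citet{beygelzimer2011}, for which we substitute Lemma~\ref{lem:optimism}.
Freezing the capped weights and cancelling their gains comes from \citet{uchiya2010}, and \eqref{eq:jensen} is a form of the arithmetic--geometric mean step in that paper.

\paragraph{High-probability bounds for a single play.}
The bonus goes back to EXP3.P \citep{auer2002}.
Lemma~\ref{lem:optimism} is the standard exponential-moment bound for it \citep[\S3.2]{bubeck2012}, and we claim no novelty there.
The EXP3.P proof in that survey treats $k=1$ without Freedman's inequality, but it still needs the quadratic term of the potential and the comparison of all estimates with the largest one.
So Lemma~\ref{lem:growth} removes steps even in this case.

The ideas closest to Lemma~\ref{lem:growth} that we know of are in two papers.
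\citet{neu2015} absorbs a nonlinearity into a constant added to the denominator of the estimator.
He does so in the concentration step. His potential bound keeps the quadratic term, and a second deviation bound controls the sum of all estimates.
\citet{audibert2010} build the function $-\log(1-x)$ into their gain estimates, and they define probabilities by an implicit normalization similar to Line~\ref{line:pi}.
We leave the estimator unchanged and let the existing exploration term absorb the nonlinearity of the update.
We have not found this use of it in the literature.

\paragraph{Games and robust learning.}
The passage from regret to the dual gap (Lemma~\ref{lem:gap}) is classical \citep{freund1999}.
\citet{zhang2023} obtain the rate $\mathcal{O}(\sqrt{n\log n/(kT)})$ for a stochastic version of \eqref{eq:opt}, by extending the implicit-exploration method of \citet{neu2015} to the capped simplex.
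Thus the order of \eqref{eq:main} is not new. Their result concerns a different algorithm and does not give Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:conclusion}
Earlier analyses of EXP4.MP use uniform exploration to keep the exponent small enough for a Taylor expansion, and then drop the exploration term from the denominator of the estimate.
If it is kept there, it pays for the entire nonlinearity of the update.
The convergence theorem then follows from one pathwise bound, one exponential moment and Jensen's inequality.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{From regret to the dual gap}
\begin{lemma}\label{lem:gap}
$\Delta(\bar w,\bar a)\le(R_T^p+R_T^w)/T$.
\end{lemma}
\begin{proof}
For all $p\in\Snk$ and $w\in\mathcal{W}$, convexity of the losses gives
\[
T\big(\langle L(\bar w);p\rangle-\langle L(w);\bar a\rangle\big)
\le\sum_{t=1}^T\langle L_t;p-a_t\rangle+\sum_{t=1}^T\langle L_t-L(w);a_t\rangle
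\le R_T^p+R_T^w.\qedhere
\]
\end{proof}

\subsection{Regret on the capped simplex}
If $k=n$, then $\Snk$ is a single point, $R_T^p=0$, and Lemma~\ref{lem:gap} gives \eqref{eq:main}.
If $\gamma=1$, the last term of \eqref{eq:main} equals $3$, while $\Delta\le1$.
By the hypothesis on $T$, we may therefore assume $0<\gamma<1$ and $0<\beta\le1$.
In particular,
\begin{equation}\label{eq:floor}
0\le\eta\,r_{t,i}\le2\eta=k\gamma/n .
\end{equation}

\paragraph{Notation.}
The uncapped gains, their totals and the estimated totals are
\[
g_{t,i}=L_{t,i}1_{i\notin J_t},\qquad
G_i=\sum_{t=1}^Tg_{t,i},\qquad
\tilde G_i=\sum_{t=1}^T\frac{r_{t,i}}{\pi_{t,i}} .
\]
Thus $P_1=n$ and $P_{T+1}=\sum_ie^{\eta\tilde G_i}$.

\begin{lemma}[Additive growth]\label{lem:growth}
For all $t$ and $i$, we have $\tilde p_{t+1,i}\le\tilde p_{t,i}+\eta\,r_{t,i}/\lambda_t$. Consequently,
\[
\log\sum_{i=1}^ne^{\eta\tilde G_i}\le\log n+\frac{\eta}{k(1-\gamma)}\sum_{t=1}^T\sum_{i=1}^nr_{t,i}.
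\]
\end{lemma}
\begin{proof}
A capped weight does not change.
For $i\notin J_t$, Line~\ref{line:pi} and \eqref{eq:floor} give $\pi_{t,i}\ge\lambda_t\tilde p_{t,i}+\eta\,r_{t,i}$. Since $e^{-x}\ge1-x$,
\[
\frac{\tilde p_{t,i}}{\tilde p_{t+1,i}}
=e^{-\eta r_{t,i}/\pi_{t,i}}
\ge1-\frac{\eta\,r_{t,i}}{\lambda_t\tilde p_{t,i}+\eta\,r_{t,i}}
=\frac{\tilde p_{t,i}}{\tilde p_{t,i}+\eta\,r_{t,i}/\lambda_t},
\]
which is the first claim.
Summing Line~\ref{line:pi} over $i$ shows that $k\le\lambda_tP_t+k\gamma$. Hence
\[
\log\frac{P_{t+1}}{P_t}\le\frac{P_{t+1}-P_t}{P_t}\le\frac{\eta}{\lambda_tP_t}\sum_{i=1}^nr_{t,i}\le\frac{\eta}{k(1-\gamma)}\sum_{i=1}^nr_{t,i},
\]
and we sum over $t$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:optimism}
For every $i$, we have $\mathbb{E}\,e^{\beta(G_i-\tilde G_i)}\le1$.
\end{lemma}
\begin{proof}
By the tower rule, it suffices to show that $\mathbb{E}_t\,e^{\beta(g_{t,i}-r_{t,i}/\pi_{t,i})}\le1$.
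Note that $L_t$, $\pi_t$ and $J_t$ are fixed under $\mathbb{E}_t$.
For $i\in J_t$ the exponent is zero.
Otherwise it equals $\beta L_{t,i}-\beta^2/\pi_{t,i}-x1_{i\in I_t}$, where $x=\beta L_{t,i}/\pi_{t,i}\ge0$.
Using $e^{-x}\le1-x+x^2$ and $L_{t,i}\le1$, we get
\[
\mathbb{E}_t\,e^{-x1_{i\in I_t}}\le1-\pi_{t,i}x+\pi_{t,i}x^2\le\exp\big(-\beta L_{t,i}+\beta^2/\pi_{t,i}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:optimism} and Markov's inequality, $\sum_ie^{\beta(G_i-\tilde G_i)}\le n/\delta$ with probability at least $1-\delta$.
We work on this event and take any $p\in\Snk$.
Jensen's inequality and $p_i\le1/k$ give
\begin{equation}\label{eq:jensen}
\langle z;p\rangle\le\log\Big(\frac1k\sum_{i=1}^ne^{z_i}\Big)\qquad\text{for all }z\in\mathbb{R}^n.
\end{equation}
Let $A=\sum_t\langle g_t;a_t\rangle$, so that $\sum_{t,i}r_{t,i}\le kA+\beta nT$.
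Apply \eqref{eq:jensen} to $z=\beta(G-\tilde G)$ and to $z=\eta\tilde G$, the second time together with Lemma~\ref{lem:growth}:
\[
\langle G;p\rangle=\langle G-\tilde G;p\rangle+\langle\tilde G;p\rangle
\le\frac{\log(n/\delta)}{\beta}+\frac{\log(n/k)}{\eta}+\frac{A+\beta nT/k}{1-\gamma}.
\]
Multiplying by $1-\gamma$ and adding $\gamma\langle G;p\rangle\le\gamma T$ yields
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\langle g_t;p-a_t\rangle=\langle G;p\rangle-A
\le\frac{\log(n/\delta)}{\beta}+\frac{\beta nT}{k}+\frac{\log(n/k)}{\eta}+\gamma T .
\end{equation}
An index $i\in J_t$ is sampled almost surely, so $p_i-a_{t,i}=p_i-1/k\le0$.
Replacing $g_t$ by $L_t$ therefore cannot increase the left side of \eqref{eq:regret}, and the right side bounds $R_T^p$.
By \eqref{eq:params}, its first two terms both equal $\sqrt{nT\log(n/\delta)/k}$, and its third equals $2\gamma T$. Thus
\[
R_T^p\le2\sqrt{\frac{nT}{k}\log\frac n\delta}+3\sqrt{\frac{nT}{k}\log\frac nk},
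\]
and Lemma~\ref{lem:gap} gives \eqref{eq:main}.
\end{proof}

\section{The bonus of unsampled indices}\label{app:misprint}
Suppose that Line~\ref{line:r} is replaced by $r_{t,i}=(L_{t,i}+\beta)1_{i\in I_t\setminus J_t}$, which is the literal reading of the pseudocode of \citet{roux2021}.
We show that \eqref{eq:original} then fails.

Take $n=3$, $k=2$ and the constant losses $L(w)=(1,\frac12,\frac12)$, so that $R_T^w=0$ and we may take $C=1$.
Let $\delta=e^{-20\sqrt T}$.
For large $T$ the hypothesis on $T$ holds, and \eqref{eq:original} is $\mathcal{O}(T^{-1/4})$.
By \eqref{eq:params}, $\frac14\le\eta\sqrt T\le\frac13$.

Let $E$ be the event that $I_t=\{2,3\}$ in every round. On $E$, the dual gap is $\frac34-\frac12=\frac14$.
Along this trajectory, indices $2$ and $3$ have equal weights. They are never capped, since that would force $\pi_{t,1}=0$.
Hence $\tilde p_{t,1}=1$, $\tilde p_{t,2}\ge e^{\eta(t-1)/2}$ and $\lambda_t\tilde p_{t,2}<1$.
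As index $1$ has the smallest weight, we obtain
\[
\pi_{t,1}\le\min\big\{\tfrac23,\ e^{-\eta(t-1)/2}+2\eta\big\}.
\]
Since $1-x\ge e^{-2x}$ on $[0,\frac23]$ and $\sum_{s\ge0}e^{-\eta s/2}\le1+2/\eta$,
\[
\mathbb{P}(E)=\prod_{t=1}^T(1-\pi_{t,1})\ge\exp\Big(-2-\frac4\eta-4\eta T\Big)>e^{-20\sqrt T}=\delta .
\]
So for large $T$, the dual gap exceeds \eqref{eq:original} with probability greater than $\delta$.

\end{document}
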